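# Spherical Mixture Density Networks Spend Their Components on the Boundary: A Zador-Type Law and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a mixture density network (MDN) with spherical Gaussian components can learn a smooth conditional density that is bounded away from zero on a cube in $\mathbb R^p$. These are the generator and the model underlying a recent test of conditional distribution equality. For $p\ge2$, the best squared Hellinger error with $G$ components is asymptotic to a constant times $G^{-1/(p-1)}$. The constant depends on the density only through a surface integral, and all but a vanishing fraction of the optimal centres approach the boundary. With $n$ observations, $d$ covariates and smoothness $\beta$, the penalized likelihood generator has risk $n^{-2\beta/(2\beta+p+d)}+n^{-1/p}$ up to logarithms, and both terms are necessary. Diagonal components, or a chain of univariate MDNs, remove the second term and are nearly minimax optimal. These bounds considerably relax the sample-size requirement of the test.

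*Keywords:* Conditional Density Estimation; Gaussian Mixtures; Generative Learning; Quantization; Two-sample Testing.

## 1 Introduction

In this paper, we ask how accurately an MDN can reproduce a distribution whose support has an edge, and where its components go when it does so. The model (Bishop, 1994) is

$$
q(y|x)=\sum_{g=1}^G\alpha_g(x)\,\varphi_{\sigma_g(x)}\big(y-\mu_g(x)\big),\qquad y\in\mathbb R^p,\quad x\in[0,1]^d. \tag{1}
$$

Here $\varphi_\sigma$ is the $N(0,\sigma^2I_p)$ density, and a neural network computes the weights, centres and scales. We call (1) a *spherical* MDN.

The question comes from the framework of Zheng, Wang, Lan and Lin (2025) for testing $H_0:\mathbb P_{1,Y|X}=\mathbb P_{2,Y|X}$. They fit (1) to a first sample of size $n$, generate responses at covariates from a second sample, and run an unconditional two-sample test. For $\beta$-Hölder conditional densities bounded away from zero on $[0,1]^p$, they bound the $L_1$ error of the generator by

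$$
Cn^{-2\beta/\{c_p(\beta+d)\}}\log^{7/2}n,\qquad c_p=2p^2+4p+4. \tag{2}
$$

This exponent limits the size of the second sample in their theory. Their Remark 4 also suggests that fitting (1) directly may avoid the deterioration incurred by generating coordinates one at a time, as Zhou et al. (2023) do. However, every density in their class jumps to zero at the boundary of the cube. We show that this jump governs the comparison, and that it favours the sequential method.

Related work includes:

1. Approximation bounds for conditional Gaussian mixtures (Norets, 2010) and MDN risk bounds that take an approximation rate as an input (Zhou et al., 2023).
2. Nearly minimax mixture estimators for densities that are smooth on the whole space (Kruijer et al., 2010; Shen et al., 2013; Maugis-Rabusseau and Michel, 2013; Norets and Pati, 2017).
3. Rates in the number of components for Gaussian location mixtures (Ma et al., 2024) and for smoothness classes (Nguyen et al., 2025).
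4. Boundary-layer expansions of Gaussian-smoothed measures (Brosse and Dalalyan, 2026).

To our knowledge, none of these determines the cost of a jump for optimally chosen positive mixtures. Later generative tests (Gao et al., 2026; Jin et al., 2026) continue to rest on conditions on the generator's convergence rate.

Two older lines of work supply ideas that we use. The exponent $1/(p-1)$ is familiar from approximating edges by isotropic wavelets (see Candès and Donoho, 2004, for $p=2$), and Hangelbroek and Ron (2010) obtain wavelet-type rates with *signed* Gaussian sums. Our limit theorem is modelled on Zador's formula in quantization (Zador, 1982; Graf and Luschgy, 2000). Its proof borrows the Lagrangian formulation of Gray et al. (2002) and the cell-problem method of Bouchitté et al. (2002).

### 1.1 Our contributions

Our main result is an exact asymptotic formula for the best approximation error of (1), together with the limiting distribution of the optimal centres. In Zador's formula, the integral runs over the support. In ours, it runs over the boundary of the support. The main new tool is a lemma that multiplies a positive Gaussian mixture by a smooth cutoff while adding few components. It lets us join locally optimal mixtures without losing the constant.

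We then obtain matching upper and lower risk bounds, up to logarithms, for three MDN generators. The spherical one is polynomially worse than the sequential one exactly when $2\beta(p-1)>p+d$. All three improve on (2). For example, when $(p,d,\beta)=(3,5,4)$, the theory of Zheng et al. permits a second sample of size about $n^{0.026}$. Ours permits about $n^{1/3}$ with spherical components and about $n^{1/2}$ with diagonal ones.

### 1.2 Paper organization and notation

Section 2 gives the setting and the intuition. Section 3 defines the generators, Section 4 states the results, and Section 5 discusses what remains open. All proofs are in the supplementary material that follows.

Let $Q=[0,1]^p$, and let $dA$ be surface measure on $\partial Q$. For nonnegative functions, put
$$h_W(u,v)=\int_W(\sqrt u-\sqrt v)^2,\qquad h=h_{\mathbb R^p}.$$
A *Gaussian sum* is a finite sum $q=\sum_gw_g\varphi_{\sigma_g}(\cdot-\mu_g)$ with positive weights and arbitrary total mass. It has $\#q$ components, of which $\#_Wq$ are centred in $W$.

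Positive constants $c,C$ may change from line to line. Unless indicated otherwise, they depend only on the dimensions and the constants in Assumption 1. We write $a_n\lessapprox b_n$ if $a_n\le Cb_n\log^Cn$ for all $n\ge C$.

## 2 Generating responses with bounded support

Let $\mathbb D_1=\{(Y_i,X_i)\}_{i=1}^n$ be i.i.d., with conditional density $f$ and an absolutely continuous covariate law $\mathbb P_{1,X}$ on $[0,1]^d$.

**Assumption 1.** There are constants $\beta>1$, $M>1$ and $0<c_1<1<c_2$ such that $c_1\le f\le c_2$ on $Q\times[0,1]^d$, and $f$ has $\beta$-Hölder norm at most $M$ there. For $y\notin Q$, $f(y|x)=0$.

The Hölder norm controls all derivatives up to order $\lceil\beta\rceil-1$, and the Hölder constants of order $\beta-\lceil\beta\rceil+1$ of the highest ones. This is the class of Zheng et al. without their conditions on the covariate density. Our loss is

$$
H^2(f,q)=\int h\big(f(\cdot|x),q(\cdot|x)\big)\,d\mathbb P_{1,X}(x).
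$$

### 2.1 Motivation

The following heuristic predicts the exponents. Components of scale $s$ blur the jump over a layer of width $s$, producing an error of order $s$. A spherical component that is narrow across the boundary is equally narrow along it. Covering the boundary therefore takes $G\asymp s^{-(p-1)}$ components. Fitting them costs about $G/n$, which balances $s$ at $s=n^{-1/p}$. A diagonal component can instead be narrow across a face and wide along it.

**Remark 1.** The loss is computed over all of $\mathbb R^p$, because Algorithm 1 of Zheng et al. samples from the untruncated mixture. Our lower bounds do not apply to a generator that is truncated to a known support.

## 3 Three penalized generators with MDNs

For an integer $S\le n$, let $\mathcal F(S)$ consist of the densities (1) whose parameters are the outputs of a ReLU network with the following properties:

- It has at most $\log^2n$ layers, and each hidden or output layer has at most $S$ units. In particular, $G\le S$.
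- It has at most $S$ nonzero weights and biases, each bounded by $n$ in absolute value.
- For every $x\in[0,1]^d$, the $\alpha_g(x)$ form a probability vector and all scales are at least $n^{-2}$.

The **spherical generator** $\hat f$ is given by a measurable maximizer

$$
(\hat S,\hat f)\in\mathop{\rm arg\,max}_{S\le n,\ q\in\mathcal F(S)}\Big\{\sum_{i=1}^n\log q(Y_i|X_i)-S\log^4n\Big\}. \tag{3}
$$

The maximum exists by compactness.

The **diagonal generator** is defined in the same way, with a separate scale for each coordinate of each component.

The **sequential generator** applies (3) to each coordinate of $Y$, using $X$ and the preceding coordinates as covariates. During generation, the preceding coordinates are clipped to $[0,1]$ when fed to a network.

None of the three uses knowledge of $\beta$.

## 4 Theoretical properties

### 4.1 The approximation law for spherical MDNs

For a density $u$, let $e_G(u)$ be the infimum of $h(u,q)$ over Gaussian sums of mass one with $\#q\le G$.

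**Theorem 4.1 (Boundary law).** *For each $p\ge2$ there is a constant $\kappa_p\in(0,\infty)$ with the following property. Let $u$ be a density that vanishes outside $Q$ and is positive and $\beta$-Hölder on $Q$ for some $\beta>1$. Then*

$$
\lim_{G\to\infty}G^{1/(p-1)}e_G(u)=\kappa_p\Big(\int_{\partial Q}u^{1-1/p}\,dA\Big)^{p/(p-1)}.
$$

*Moreover, suppose that $\#q_G\le G$ and $h(u,q_G)/e_G(u)\to1$. Then the centres $\mu_g$ of $q_G$ satisfy*

$$
\frac1G\sum_g\delta_{\mu_g}\ \longrightarrow\ \frac{u^{1-1/p}\,dA}{\int_{\partial Q}u^{1-1/p}\,dA}\qquad\text{weakly}.
$$

Thus extra smoothness improves neither the rate nor the constant. Like Zador's constant, $\kappa_p$ is defined by a variational problem, given in Section S.4.

**Corollary 4.1 (Best possible MDN).** *Under Assumption 1 with $p\ge2$,*

$$
\lim_{G\to\infty}G^{1/(p-1)}\inf_qH^2(f,q)=\kappa_p\,\mathbb E\Big(\int_{\partial Q}f(y|X)^{1-1/p}\,dA(y)\Big)^{p/(p-1)},
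$$

*where the infimum is over all $G$-component spherical MDNs with ReLU networks of any size.*

### 4.2 Convergence rates of the generators

Put $\varepsilon_n=n^{-\beta/(2\beta+p+d)}$. The classical minimax lower bound for $H^2$, with uniform covariates, is $c\varepsilon_n^2$. We recall the argument in Section S.5.

**Theorem 4.2 (Sharp risk bounds).** *Under Assumption 1, the following hold uniformly in $f$ and $\mathbb P_{1,X}$.*

1. *The diagonal and sequential generators satisfy $\mathbb EH^2(f,\hat f)\lessapprox\varepsilon_n^2$.*
2. *The spherical generator satisfies $\mathbb EH^2(f,\hat f)\lessapprox\varepsilon_n^2+n^{-1/p}$.*
3. *If $2\beta(p-1)\ge p+d$, the spherical generator satisfies $n^{-1/p}\lessapprox\mathbb EH^2(f,\hat f)$ at every $f$ in the class.*

The condition in part 3 says that $n^{-1/p}\ge\varepsilon_n^2$. The worst-case risks of all three generators are therefore determined up to logarithms. The same proof covers ordinary maximum likelihood over $\mathcal F(S^*)$, for the deterministic size $S^*$ constructed in Section S.5.

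**Remark 2.** For densities, $\|u-v\|_1\le2\sqrt{h(u,v)}$. On the class of Zheng et al., part 2 thus gives the $L_1$ exponent $\min\{\beta/(2\beta+p+d),\,1/(2p)\}$. This exceeds the exponent in (2) for all $p,d,\beta$.

The next theorem shows that the obstruction is not peculiar to our penalty.

**Theorem 4.3 (Lower bounds for any network).** *Under Assumption 1 with $p\ge2$, let $\hat f$ be any estimator of the form (1).*

1. *If it has at most $G$ components, then $H^2(f,\hat f)\ge cG^{-1/(p-1)}$.*
2. *If all its scales are at least $s\in(0,1]$, then $H^2(f,\hat f)\ge cs$.*
3. *If $\min_i|Y_i-\mu_g(x)|\le\sqrt p\,\sigma_g(x)$ for all $g$ and $x$, then $\mathbb EH^2(f,\hat f)\ge cn^{-1/p}$, whatever the number of components.*

**Remark 3.** Suppose that the weights are positive and that only they depend on $x$. The derivative of the log-likelihood with respect to $\log\sigma_g$ is
$$\sum_ir_{ig}\big(|Y_i-\mu_g|^2/\sigma_g^2-p\big),$$
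where $r_{ig}>0$ are the posterior component probabilities. If this derivative is nonpositive for each $g$, the condition in part 3 holds. Hence part 3 covers every stationary point of such a model, and every local maximum subject to lower bounds on the individual scales.

**Remark 4.** Assumption 2 of Zheng et al. keeps all scales above a multiple of $G^{-1/\{p(p+2)\}}$. By part 2, this alone forces an error of at least that order. This is why we allow much smaller scales.

### 4.3 Consequences for conditional distribution equality testing

Let the second sample have even size $n_2$ and covariate law $\mathbb P_{2,X}\le B\,\mathbb P_{1,X}$. Split it into halves $\mathbb D_{21}$ and $\mathbb D_{22}$. Replace the responses in $\mathbb D_{21}$ by draws from $\hat f$ to obtain $\widehat{\mathbb D}_{21}$, or by draws from $f$ to obtain the oracle sample $\widetilde{\mathbb D}_{21}$.

**Corollary 4.2 (Sample sizes for the test).** *Under Assumption 1, every two-sample test $\phi$ satisfies, under both hypotheses,*

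$$
\big|\mathbb E\phi(\widehat{\mathbb D}_{21},\mathbb D_{22})-\mathbb E\phi(\widetilde{\mathbb D}_{21},\mathbb D_{22})\big|\le\big\{Bn_2\,\mathbb EH^2(f,\hat f)/2\big\}^{1/2}.
$$

*It therefore has asymptotically the oracle's size and power if $n_2\le n^\omega$, where*

- *$\omega<2\beta/(2\beta+p+d)$ for the diagonal and sequential generators;*
- *$\omega<\min\{2\beta/(2\beta+p+d),1/p\}$ for the spherical generator.*

*Conversely, let $p\ge2$ and take any spherical generator with $G$ components. Given the fitted generator, the total variation distance between the laws of $\widehat{\mathbb D}_{21}$ and $\widetilde{\mathbb D}_{21}$ is at least $1-\exp(-cn_2G^{-1/(p-1)})$.*

A fitted spherical MDN thus needs $G\gg n_2^{p-1}$ components to imitate the oracle sample. This last statement does not assert that any particular test over-rejects.

## 5 Discussion

We have shown that the boundary determines the best approximation error of a spherical MDN and limits its statistical accuracy. Several questions remain.

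1. We do not know the numerical value of $\kappa_p$.
2. We have not proved the $n^{-1/p}$ lower bound for every unpenalized fit with covariate-dependent centres or scales. When $G\le n$, Theorem 4.3 still gives $n^{-1/(p-1)}$.
3. Our diagonal and sequential constructions use the fact that the support is a product of intervals. Curved supports and full covariance matrices need a separate analysis.
4. Like (2), our upper bounds concern global maximizers and say nothing about computing them.

## Supplementary material

### S.1 Preliminaries

We use three elementary facts.

- **(H1)** $\sqrt{h_W}$ satisfies the triangle inequality, and $h_W(u,v)\le\int_W|u-v|$.
- **(H2)** $h(\sum u_i,\sum v_i)\le\sum h(u_i,v_i)$, by Cauchy–Schwarz. The same holds with integrals in place of sums.
- **(H3)** $v\le2u+2(\sqrt u-\sqrt v)^2$ pointwise.

We also use Whitney's partition of unity (Stein, 1970, Chapter VI), in the following form.

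**(W)** For each integer $k\ge2$ there are open cubes $W_i\subset Q$ with bounded overlap, and smooth functions $a_i\ge0$, such that $\sum_i a_i^k=1$ on the interior of $Q$. The sides $t_i$ belong to a geometric sequence of ratio $1/2$. At most $Ct^{1-p}$ cubes have side $t$, and they lie within distance $Ct$ of $\partial Q$. The support of $a_i$ is at distance at least $ct_i$ from $W_i^c$, and its derivatives of order $j$ are bounded by $C_jt_i^{-j}$.

To obtain the power $k$, divide the usual Whitney bumps $b_i$ by $(\sum_j b_j^k)^{1/k}$.

### S.2 Proof of Theorem 4.3

**Lemma S.1.** *Let $c_1\le u\le c_2$ on $Q$ and $u=0$ elsewhere. Let $0<s\le1$ and $w(y)=e^{-|y_1|/s}$. Let $q$ be a Gaussian sum and $U$ a measurable set. Suppose that for each component with $\sigma_g<s$, the set $U$ contains a ball $B_g$ of radius $\sigma_g$ whose centre is within $\sqrt p\,\sigma_g$ of $\mu_g$. Then*
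$$h(u,q)\ge cs-C\int_Uw.$$

*Proof.* Write $q=v+q_s$, where $q_s$ collects the components with $\sigma_g<s$. Let $\mathbf e$ be the first coordinate vector. A Gaussian density $\phi$ of scale $\sigma\ge s$ satisfies
$$\phi(y)^2=e^{s^2/\sigma^2}\phi(y-s\mathbf e)\phi(y+s\mathbf e).$$
Cauchy–Schwarz therefore gives
$$v(y)^2\le e\,v(y-s\mathbf e)\,v(y+s\mathbf e).$$

Take $y\in(0,s)\times[0,1]^{p-1}$, so that $u(y-s\mathbf e)=0$. If $|\sqrt u-\sqrt v|\le\delta<\sqrt{c_1}$ at all three points, then
$$(\sqrt{c_1}-\delta)^2\le\sqrt e\,\delta(\sqrt{c_2}+\delta).$$
This is false for a small constant $\delta$. Integrating over $y$ and using (H1), with $T=\{|y_1|\le2s\}$, we get

$$
\delta^2s\le h_T(u,v)\le2h(u,q)+2e^2\int wq_s. \tag{4}
$$

Now let $\phi_g$ be a component density of $q_s$. Since $|\log w(y)-\log w(\mu_g)|\le|y-\mu_g|/\sigma_g$,
$$\int w\phi_g\le Cw(\mu_g)\le C'\int_{B_g}w\phi_g.$$
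Summing with the component weights and using (H3) gives
$$\int wq_s\le C\int_Uwq\le C\int_Uw+Ch(u,q).$$
Substitute this into (4). ∎

We apply the lemma to $u=f(\cdot|x)$ and $q=\hat f(\cdot|x)$ for each $x$.

For part 1, let $U$ be the union of the balls of radius $s$ about the centres. Then $h\ge cs-CGs^p$. Take $s$ to be a small multiple of $G^{-1/(p-1)}$. This argument applies to Gaussian sums of any mass.

For part 2, take $U=\emptyset$.

For part 3, let $U$ be the union of the balls of radius $s$ about the $Y_i$. Then $\int_Uw\le Cs^p\sum_iw(Y_i)$, and $\mathbb Ew(Y_i)\le c_2s$. Thus $\mathbb EH^2\ge cs-Cns^{p+1}$. Take $s$ to be a small multiple of $n^{-1/p}$. ∎

### S.3 Multiplying a mixture by a cutoff

**Lemma S.2.** *Let $W$ be an open cube of side $t$. Let $a\ge0$ be $C^2$ on $\mathbb R^p$, with $\|\nabla^2a\|_{\rm op}\le Kt^{-2}$ and with support at distance at least $\eta t$ from $W^c$. Let $q$ be a Gaussian sum or the constant $1$, where we set $\#_W1=0$. For every $\ell\in(0,1]$ there is a Gaussian sum $q'$ with*

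$$
\#q'\le\#_Wq+C\ell^{-p}\log^p(e/\ell),\qquad h(a^2q,q')\le C_\eta K^2\ell^4\int_Wq.
$$

*Proof.* By scaling and translation, assume $t=K=1$ and that $W$ is centred at the origin. Taylor's formula gives $a\le1$ and

$$
|a(y)-a(\mu)-\nabla a(\mu)\cdot(y-\mu)|\le|y-\mu|^2/2. \tag{5}
$$

Taking $y=\mu-\nabla a(\mu)$ and using $a(y)\ge0$ yields Glaeser's inequality $|\nabla a|^2\le2a$.

Write each component of scale $\sigma\ge\ell$ as $\varphi_\ell*N(\mu,(\sigma^2-\ell^2)I_p)$. Write the constant $1$ as $\varphi_\ell$ convolved with Lebesgue measure. Then
$$q=\int\varphi_\sigma(\cdot-\mu)\,\Pi(d\mu,d\sigma),$$
where $\Pi$ is carried by $\{\sigma\le\ell\}$. Its part on $\{\sigma<\ell\}$ consists of original components of $q$.

*Step 1: centres outside $W$.* Let $\mu\notin W$ and $y\in\operatorname{supp}a$. Consider the ball of radius $\eta/4$ centred at distance $\eta/2$ from $y$ in the direction of $\mu$. It lies in $W$, and each of its points is closer to $\mu$ than $y$ is, by at least $\eta/4$. Hence

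$$
\varphi_\sigma(y-\mu)\le C\eta^{-p}e^{-\eta^2/(32\ell^2)}\int_W\varphi_\sigma(\cdot-\mu).
$$

These centres therefore contribute mass at most $C_\eta\ell^4\int_Wq$ to $a^2q$, and we discard them.

*Step 2: centres inside $W$.* Each such Gaussian gives $W$ mass at least $c$, so $\Pi\{\mu\in W\}\le C\int_Wq$. Put $\psi_\mu=\sqrt{\varphi_\sigma(\cdot-\mu)}$.

If $a(\mu)\le\ell^2$, then (5) and Glaeser's inequality give $a(y)\le C(\ell^2+|y-\mu|^2)$. Thus $\int a^2\psi_\mu^2\le C\ell^4$, and we discard this component too.

Otherwise, shift its centre by
$$v=2\sigma^2\nabla a(\mu)/a(\mu),\qquad\text{so that } |v|\le3\ell.$$
We have $\nabla_\mu\psi_\mu(y)=(y-\mu)\psi_\mu(y)/(2\sigma^2)$, and the second derivatives in $\mu$ have $L_2$ norm at most $C/\sigma^2$. Consequently,

$$
\big\|a(\mu)\psi_{\mu+v}-\{a(\mu)+\nabla a(\mu)\cdot(\cdot-\mu)\}\psi_\mu\big\|_2\le Ca(\mu)|v|^2/\sigma^2\le C\ell^2.
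$$

Together with (5), this gives $h(a^2\psi_\mu^2,\,a(\mu)^2\psi_{\mu+v}^2)\le C\ell^4$.

By (H2), we have approximated $a^2q$ to the required accuracy by at most $\#_Wq$ components plus a term $\varphi_\ell*\nu$. Here $\nu$ is a positive measure on $[-4,4]^p$ of mass at most $C\int_Wq$.

*Step 3: discretization.* We use moment matching, as in Ghosal and van der Vaart (2007). Cover $[-4,4]^p$ by $C\ell^{-p}$ cells of side $\ell$. By Carathéodory's theorem, the part of $\nu$ in each cell can be replaced by at most $(m+1)^p+1$ positive atoms in the closed cell, with the same moments up to degree $m$.

After normalization and rescaling, the two measures are probability measures $\nu_1,\nu_2$ on $[-1/2,1/2]^p$. They satisfy

$$
\begin{aligned}
\|\varphi_1*(\nu_1-\nu_2)\|_1^2&\le\int\frac{\{\varphi_1*(\nu_1-\nu_2)\}^2}{\varphi_1}
=\iint e^{z\cdot z'}\,d(\nu_1-\nu_2)(z)\,d(\nu_1-\nu_2)(z')\\
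&\le4\sum_{j>m}\frac{(p/4)^j}{j!}\le Ce^{-2m}.
\end{aligned}
$$

Take $m=\lceil4\log(e/\ell)\rceil$, sum over the cells, and apply (H1). ∎

### S.4 Proofs of Theorem 4.1 and Corollary 4.1

For $\lambda>0$, define
$$J_\lambda(u)=\inf_q\{h(u,q)+\lambda^p\#q\},$$
where the infimum is over all Gaussian sums, including the empty one.

**Step 1: a crude bound.** We show that every cube $Q'$ of side $r$ satisfies

$$
J_\lambda(1_{Q'})\le C\lambda r^{p-1}. \tag{6}
$$

By scaling, take $Q'=Q$. For $\lambda\ge1$, take $q=0$. Otherwise use (W) with $k=2$. Discard the pieces $a_i^2$ with $t_i<\lambda$, at total cost $C\lambda$. To each remaining piece, apply Lemma S.2 with $q=1$ and $\ell=(\lambda/t_i)^{1/3}$.

Summing over the geometric sequence of sides $t\ge\lambda$, the error is at most
$$C\sum_t t(\lambda/t)^{4/3}\le C\lambda.$$
The number of components is at most
$$
C\lambda^{1-p}\sum_t(t/\lambda)^{1-2p/3}\log^p(et/\lambda)\le C\lambda^{1-p},
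$$
because $p\ge2$. This proves (6).

**Step 2: the cell problem.** Let $W$ be an open cube of side $r$. Let $W^+$ be one of the halves cut off by a central hyperplane parallel to a face. Define

$$
\mathcal C(r,\rho,\tau)=\inf_q\{h_W(\rho1_{W^+},q)+\tau\#_Wq\},\qquad \Theta(R)=R^{1-p}\,\mathcal C(R,1,1).
$$

Measuring lengths in units of $(\tau/\rho)^{1/p}$ gives

$$
\mathcal C(r,\rho,\tau)=\tau^{1/p}\rho^{1-1/p}r^{p-1}\,\Theta\big(r(\rho/\tau)^{1/p}\big). \tag{7}
$$

A cube of side $R'\ge R$ contains $\lfloor R'/R\rfloor^{p-1}$ disjoint cubes of side $R$ centred on its dividing hyperplane. Thus
$$\mathcal C(R',1,1)\ge\lfloor R'/R\rfloor^{p-1}\mathcal C(R,1,1).$$
It follows that $\Theta(R)\to\theta:=\sup_R\Theta(R)$ as $R\to\infty$. Since $W^+$ is the intersection of $W$ with another cube of the same side, (6) gives $\theta<\infty$.

Below, a point of $Q\cap r\mathbb Z^p$, with $1/r$ an integer, is called an *interior*, *face* or *edge* point if it has zero, one or at least two coordinates in $\{0,1\}$, respectively.

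**Step 3: a weighted lower bound.** Let $\zeta$ be positive and continuous on $\mathbb R^p$. We claim that along any sequence $\lambda\to0$, any Gaussian sums $q_\lambda$ satisfy

$$
\liminf\frac1\lambda\Big\{h(u,q_\lambda)+\lambda^p\sum_g\zeta(\mu_g)\Big\}\ge\theta\int_{\partial Q}u^{1-1/p}\zeta^{1/p}\,dA. \tag{8}
$$

Passing to a subsequence, we may assume $h(u,q_\lambda)=O(\lambda)$. Put $r=1/\lceil\lambda^{-1/2}\rceil$. Let $W_z$ be the disjoint open cubes of side $r$ centred at the face points $z$, and let $V$ be their union. Define $\bar u=u(z)1_Q$ on $W_z$.

Since $\sqrt u$ is Lipschitz on $Q$, we have $h_V(u,\bar u)=O(r^3)=o(\lambda)$. By (H1), the expression in braces in (8) is at least

$$
\sum_z\mathcal C\big(r,\,u(z),\,\lambda^p\inf_{W_z}\zeta\big)-o(\lambda).
$$

Apply (7). The arguments of $\Theta$ tend to infinity uniformly because $r/\lambda\to\infty$. What remains is a Riemann sum for the integral in (8).

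**Step 4: the matching upper bound.** Put $\beta'=\min(\beta,3/2)$. Extend $\log u$ from $Q$ to a function of finite $\beta'$-Hölder norm on $\mathbb R^p$ (Stein, 1970, Chapter VI). Exponentiating half of it gives a positive function $b$ with $u=b^21_Q$.

Fix $\gamma$ with $1/(2\beta')<\gamma<1/2$. Put $\ell=\lambda^\gamma$ and $b_\ell=b*\varphi_\ell$. Then

$$
\|b-b_\ell\|_\infty=O(\ell^{\beta'}),\qquad\|b_\ell\|_{C^2}=O(\ell^{\beta'-2}),
$$

and the choice of $\gamma$ ensures

$$
\ell^{2\beta'}=o(\lambda),\qquad\lambda^p\ell^{-p}\log^p(e/\ell)=o(\lambda). \tag{9}
$$

Now fix $r$ with $1/r\in\{2,3,\dots\}$ and fix $\delta\in(0,1)$, both independent of $\lambda$. For $z\in r\mathbb Z^p$, let $W_z$ be the open cube of side $r'=(1+\delta)r$ centred at $z$. Choose smooth $a_z\ge0$, compactly supported in $W_z$, with $\sum_z a_z^2=1$ on $\mathbb R^p$. Only the cubes with $z\in Q$ meet $Q$. For these, put

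$$
\rho_z=\sup_{W_z}b^2,\qquad E_z(q)=\rho_z\,h_{W_z}(1_Q,q)+\lambda^p\#_{W_z}q.
$$

Choose $q_z$ as follows.

- At an interior point take $q_z=1$, so that $E_z(q_z)=0$.
- At a face point, (7) provides $q_z$ with $E_z(q_z)\le\theta\lambda\rho_z^{1-1/p}(r')^{p-1}+\lambda^2$.
- At an edge point, $Q\cap W_z=Q'\cap W_z$ for a cube $Q'$ of side $r'$. Hence (6) provides $q_z$ with $E_z(q_z)\le C\lambda r^{p-1}$. There are at most $Cr^{2-p}$ edge points.

In each case $\int_{W_z}q_z=O(1)$ by (H3). Apply Lemma S.2 to $q_z$ with $a=a_zb_\ell$, for which $K=O(\ell^{\beta'-2})$. By (9), it gives $q_z'$ with

$$
h(a_z^2b_\ell^2q_z,\,q_z')=o(\lambda),\qquad\lambda^p\#q_z'\le\lambda^p\#_{W_z}q_z+o(\lambda).
$$

We also have
$$h(a_z^2b^2q_z,\,a_z^2b_\ell^2q_z)=o(\lambda),\qquad h(a_z^2u,\,a_z^2b^2q_z)\le\rho_zh_{W_z}(1_Q,q_z)=O(\lambda).$$
By (H1), therefore,
$$h(a_z^2u,q_z')+\lambda^p\#q_z'\le E_z(q_z)+o(\lambda).$$
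Summing over the finitely many $z$ with (H2), we obtain

$$
\limsup_{\lambda\to0}\frac{J_\lambda(u)}\lambda\le\theta(1+\delta)^{p-1}\sum_{\text{face }z}r^{p-1}\rho_z^{1-1/p}+Cr.
$$

Let $r,\delta\to0$ and combine this with (8) for $\zeta=1$:

$$
\frac{J_\lambda(u)}{\lambda}\to\Gamma:=\theta\int_{\partial Q}u^{1-1/p}\,dA. \tag{10}
$$

Section S.2 gives $h(u,q)\ge c(\#q)^{-1/(p-1)}$ for every nonempty Gaussian sum. Hence $J_\lambda(u)\ge c\lambda$ for $\lambda\le1$, and so $\theta>0$.

**Step 5: a prescribed number of components.** Suppose that along a sequence $\lambda\to0$,

$$
h(u,q_\lambda)+\lambda^p\#q_\lambda=(\Gamma+o(1))\lambda. \tag{11}
$$

For bounded continuous $\xi$, apply (8) with $\zeta=1+t\xi$, where $|t|$ is small, and subtract (11). Dividing by $t$ and letting $t\to0$ from each side gives

$$
\lambda^{p-1}\sum_g\xi(\mu_g)\to\frac\theta p\int_{\partial Q}\xi\,u^{1-1/p}\,dA. \tag{12}
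$$

Taking $\xi=1$ shows that $\#q_\lambda\sim(\Gamma/p)\lambda^{1-p}$ and $h(u,q_\lambda)\sim(1-1/p)\Gamma\lambda$.

Put $\lambda_G=\{\Gamma/(pG)\}^{1/(p-1)}$. By (10), every $q$ with $\#q\le G$ has
$$h(u,q)\ge J_{\lambda_G}(u)-\lambda_G^pG=(1-1/p+o(1))\Gamma\lambda_G.$$
Conversely, sums satisfying (11) with $\lambda=(1+\delta)\lambda_G$ eventually have at most $G$ components. They attain this bound up to a factor $1+\delta+o(1)$, and $\delta>0$ is arbitrary.

It remains to normalize the mass. Write $q=mq_0$ with $\int q_0=1$, and put $\varrho=\int\sqrt{uq_0}$. Then
$$h(u,q)=1+m-2\sqrt m\,\varrho\ge1-\varrho^2=\tfrac12(1+\varrho)\,h(u,q_0).$$
Normalization thus multiplies the error by at most $2$, and by at most $1+o(1)$ when the error tends to zero. This proves the formula, with
$$\kappa_p=(p-1)(\theta/p)^{p/(p-1)}.$$
An asymptotically optimal sequence $q_G$ satisfies (11) with $\lambda=\lambda_G$. So (12) gives the limit of its centres. ∎

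**Proof of Corollary 4.1.** We first check that $\inf_qH^2(f,q)=\mathbb E\,e_G(f(\cdot|X))$. The inequality $\ge$ is immediate.

For the reverse, the map $x\mapsto\sqrt{f(\cdot|x)}$ is uniformly continuous into $L_2$. We can therefore approach the right side by parameter maps taking a constant value $\vartheta_j$ on each cell of a fine grid. Let $\tau_j\in[0,1]$ be a piecewise linear bump supported in cell $j$ and equal to one on almost all of it. The map $\vartheta_1+\sum_j\tau_j(x)(\vartheta_j-\vartheta_1)$ is a ReLU network with admissible outputs. It agrees with the piecewise constant map outside a set of arbitrarily small probability. Since $h\le2$ for densities, the equality follows.

With $r=\delta=1/2$, the estimates of Step 4 are uniform under Assumption 1. They give $J_\lambda(f(\cdot|x))\le C\lambda$, and hence $e_G(f(\cdot|x))\le CG^{-1/(p-1)}$ for all $x$. Dominated convergence finishes the proof. ∎

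### S.5 Proof of Theorem 4.2

Let $k=\lceil\beta\rceil$ and let $n$ be large. We need mixture weights that a small network can compute. The next lemma is a finite-difference version of the bias correction of Kruijer et al. (2010).

**Lemma S.3.** *Let $W$ be an open unit cube. Let $a\ge0$ have derivatives up to order $k$ bounded by $C$, and support at distance at least $c$ from $W^c$. Let $1/n\le\ell\le1/\log n$.*

*There are $\lessapprox\ell^{-p}$ centres $\mu_g$ and linear functionals $\Lambda_g$, each a combination of at most $C$ point values in $W$ with coefficients bounded by $C$, with the following property. Suppose that $u\ge c_1$ has $\beta$-Hölder norm at most $C$ on $W$, and that $\sup_W|\tilde u-u|\le\epsilon\le1$. Then $q=\sum_g(\Lambda_g\tilde u)_+\,\varphi_\ell(\cdot-\mu_g)$ satisfies*

$$
\sup_W|q-a^ku|\le C(\ell^\beta+\epsilon),\qquad\int_{W^c}q\le1/n.
$$

*Proof.* Choose a finitely supported signed measure $\nu$ of mass one such that all moments of $\nu*\varphi_1$ of degrees $1,\dots,k$ vanish. In one dimension, this prescribes the first $k$ moments of $\nu$, which can be matched on $\{0,\dots,k\}$ by solving a Vandermonde system. In general, take the product measure.

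Extend $F=a^ku$ by zero. It has bounded $\beta$-Hölder norm on $\mathbb R^p$. Let $\mu_g$ run over the lattice of mesh $\Delta=\ell/\log n$, and put

$$
T(\mu)=\int F(\mu+\ell z)\,\nu(dz),\qquad\Lambda_gu=\Delta^pT(\mu_g).
$$

Only centres within $C\ell$ of $\operatorname{supp}a$ have $\Lambda_g\ne0$. This gives the bound on their number, and also $\int_{W^c}q\le Ce^{-c/\ell^2}\le1/n$.

Fix $y\in W$, and let $P$ be the Taylor polynomial of $F$ at $y$ of degree $k-1$. Replacing $F$ by $P$ in the full lattice sum $\sum_g\Delta^pT(\mu_g)\varphi_\ell(y-\mu_g)$ changes it by at most
$$C\sum_g\Delta^p(|y-\mu_g|+\ell)^\beta\varphi_\ell(y-\mu_g)\le C\ell^\beta.$$
By Poisson summation, the sum for $P$ differs from the corresponding integral by at most $Ce^{-c\log^2n}\le C\ell^\beta$. That integral equals $P(y)=F(y)$, by the choice of $\nu$.

Next, $|F(\mu+\ell z)-F(\mu)|\le C\ell(a(\mu)+\ell)^{k-1}$ for $z\in\operatorname{supp}\nu$. Therefore
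$$T(\mu)\ge c_1a(\mu)^k-C\ell(a(\mu)+\ell)^{k-1}\ge-C'\ell^k.$$
Replacing $u$ by $\tilde u$ and taking positive parts thus changes each $T(\mu_g)$ by at most $C(\epsilon+\ell^\beta)$. Since $\sum_g\Delta^p\varphi_\ell(y-\mu_g)\le C$, the lemma follows. ∎

**Step 1: a network for point values.** Put $\delta=\varepsilon_n^{1/\beta}$, so that $\delta^{-(p+d)}=n\varepsilon_n^2$.

We use the following consequence of Theorem 5 of Schmidt-Hieber (2020). A function on $[0,1]^d$ with $\beta$-Hölder norm at most $M$ is uniformly within $C\delta^\beta$ of a ReLU network of depth $O(\log n)$ that has $O(\delta^{-d}\log n)$ nonzero parameters, all in $[-1,1]$.

Divide $Q$ into cubes of side $1/\lceil1/\delta\rceil$. On each, use tensor-product Lagrange interpolation of degree $k$, with nodes $y_j$ and basis functions $L_j$. Let $N_j$ be a network as above for $f(y_j|\cdot)$. Then
$$\tilde f(y|x)=\sum_jL_j(y)N_j(x)$$
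is uniformly within $C\varepsilon_n$ of $f$ on $Q\times[0,1]^d$. At each $y$, the sum has at most $C$ nonzero terms, with bounded coefficients. Together the networks have $\lessapprox n\varepsilon_n^2$ nonzero parameters.

**Step 2: the mixture.** We choose boxes $W_i$, a cutoff $s$ and relative scales $\ell_i$ as follows.

- *Spherical case, $p\ge2$.* Use the cubes of (W), with $s=n^{-1/p}$ and $\ell_i=(s/t_i)^{1/2}/\log n$.
- *Diagonal case, including $p=1$.* Use products of the one-dimensional intervals and functions of (W), with $s=1/n$ and $\ell_i=\delta$.

Discard the boxes having a side shorter than $s$. Their union has volume $O(s)$. Rescale each remaining box to a unit cube, apply Lemma S.3 with $u=f(\cdot|x)$ and $\tilde u=\tilde f(\cdot|x)$, and scale back. This produces mixtures $q_i$ of the required covariance type, with scales at least $n^{-2}$.

Let $q=\sum_iq_i$. On $Q$ we have $(\sqrt u-\sqrt v)^2\le(u-v)^2/c_1$ for any $v\ge0$. Apply this with $v=\sum_iq_i1_{W_i}$, and use bounded overlap and (H1):

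$$
h(u,q)\le C\Big\{s+\varepsilon_n^2+\sum_i|W_i|\ell_i^{2\beta}\Big\}.
$$

In the diagonal case, the last sum is $O(\varepsilon_n^2)$. There are $O(\log^pn)$ boxes, and hence $\lessapprox\delta^{-p}$ components.

In the spherical case, the last sum is at most $C\sum_{t\ge s}t(s/t)\lessapprox s$. The number of components is
$$\lessapprox\sum_{t\ge s}t^{1-p}(t/s)^{p/2}\lessapprox s^{1-p}=ns.$$

Put $r_n=\varepsilon_n^2+s$. In both cases there are $\lessapprox nr_n$ components. Also $h(u,q)\le\gamma_n^2$ for all $x$, for a deterministic $\gamma_n$ with $1/n\le\gamma_n^2\lessapprox r_n$.

**Step 3: normalization.** We have $|(\int q)^{1/2}-1|\le\gamma_n$. Multiply $q$ by $(1-2\gamma_n)^2$, so that its mass lies in $[1-6\gamma_n,\,1-1/n]$. Add two components at the centre of $Q$: one of scale $1$ and weight $1/n$, and one of scale $1/\log n$ carrying the remaining weight.

This last weighted component $v$ satisfies $v\lessapprox\gamma_n$ and $\int_{Q^c}v\le1/n$, so $h(u,u+v)\lessapprox r_n$. By (H1) and (H2), the resulting conditional density $f^*$ has $H^2(f,f^*)\lessapprox r_n$. Moreover, $f^*\ge c/n$ on $Q$. The inequality
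$$t\log t-t+1\le C(\log n)(\sqrt t-1)^2,\qquad0\le t\le Cn,$$
now gives $\mathrm{KL}(f,f^*):=\mathbb E\log(f/f^*)\lessapprox r_n$.

To realize $f^*$ as an MDN, run the $N_j$ in parallel. Store their outputs, which are positive, in one hidden layer. One more layer computes each $(\Lambda_g\tilde u)_+$ with $O(1)$ connections. The mixture weights are affine in these units, and the centres and scales are output biases. Hence $f^*\in\mathcal F(S^*)$ for a deterministic $S^*\lessapprox nr_n$, which is at most $n$ for large $n$.

**Step 4: the likelihood bound.** We follow the argument of Barron and Cover (1991).

The class $\mathcal F(S)$ has at most $\exp(CS\log^3n)$ architectures and sparsity patterns. Changing each network parameter by at most $\tau$ changes the outputs by at most $\tau\exp(C\log^3n)$. The density is $n^C$-Lipschitz in admissible outputs. Thus $\mathcal F(S)$ has an $n^{-2}$-net in the supremum norm with at most $\exp(CS\log^3n)$ elements.

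Add $n^{-2}$ to each element of the net. For each resulting function $\bar q$, put

$$
\varrho(\bar q)=\mathbb E\sqrt{\frac{\bar q(Y|X)}{f(Y|X)}},\qquad Z(\bar q)=\frac12\sum_i\log\frac{\bar q(Y_i|X_i)}{f(Y_i|X_i)}-n\log\varrho(\bar q).
$$

Then $\mathbb Ee^{Z(\bar q)}=1$. Summing over all nets and applying Jensen's inequality gives, for large $n$,
$$\mathbb E\max_{S,\bar q}\{Z(\bar q)-\tfrac14S\log^4n\}\le0.$$

Choose $\bar q$ from the net for $\hat S$ with $\hat f\le\bar q\le\hat f+2n^{-2}$. Then
$$-\log\varrho(\bar q)\ge1-\varrho(\bar q)\ge\tfrac12H^2(f,\hat f)-\sqrt2/n.$$
Comparing $\hat f$ with $f^*$ in (3), we conclude that

$$
\mathbb E\big\{nH^2(f,\hat f)+\tfrac12\hat S\log^4n\big\}\le n\,\mathrm{KL}(f,f^*)+S^*\log^4n+3\lessapprox nr_n. \tag{13}
$$

This proves part 2 and the diagonal case of part 1.

**Step 5: the sequential generator.** The conditional density of the $j$th coordinate given $X$ and the preceding coordinates is a ratio of two $\beta$-Hölder functions with values in $[c_1,c_2]$. It satisfies Assumption 1, with other constants, for a scalar response and $d+j-1$ covariates. By (13), its estimate has loss $H_j^2$ with $\mathbb EH_j^2\lessapprox\varepsilon_n^2$.

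Replace the true factors by their estimates one at a time, starting from the last. The $j$th replacement moves the joint law by Hellinger distance $H_j$. Therefore $H^2(f,\hat f)\le p\sum_jH_j^2$, which completes part 1.

**Step 6: lower bounds.** Under the condition of part 3, we have $p\ge2$ and $r_n\le2n^{-1/p}$. So (13) gives $\mathbb E\hat S\lessapprox n^{1-1/p}$. Theorem 4.3(1) and Jensen's inequality give
$$\mathbb EH^2(f,\hat f)\ge c\,\mathbb E\big[\hat S^{-1/(p-1)}\big]\ge c(\mathbb E\hat S)^{-1/(p-1)},$$
which proves part 3. ∎

Finally, we recall the classical minimax bound. Take uniform covariates and $f=1+c\delta^\beta\sum_j\pm\psi_j$. Here the $\psi_j$ are $\asymp\delta^{-(p+d)}$ disjoint copies, at scale $\delta$, of a smooth bump that integrates to zero in $y$. Changing one sign produces squared Hellinger distance of order $\delta^{2\beta+p+d}=1/n$. Assouad's lemma (Tsybakov, 2009, Section 2.7) then bounds the worst-case risk of any estimator below by $c\delta^{2\beta}=c\varepsilon_n^2$.

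### S.6 Proof of Corollary 4.2

Condition on the fitted generator. Let $m=n_2/2$, and let $H_2^2\le BH^2(f,\hat f)$ be the loss averaged over $\mathbb P_{2,X}$. The generated and oracle samples are each i.i.d. and independent of $\mathbb D_{22}$. Their laws have Hellinger affinity $(1-H_2^2/2)^m$, so

$$
1-e^{-mH_2^2/2}\le\mathrm{TV}\le(mH_2^2)^{1/2}.
$$

The upper bound, Jensen's inequality and Theorem 4.2 give the first claims. The converse follows because the bound $h\ge cG^{-1/(p-1)}$ in Section S.2 holds for every $x$. ∎
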